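# Overlap Thresholds for Inferring Latent Similarities from a Multiplex Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Chechik, Kempe and Slivkins showed that $K$ latent metrics can be reconstructed from the unlabeled union of $K$ small-world graphs, provided that small balls of different metrics are almost disjoint. They asked how far this condition can be relaxed. We study the question for a constant number of near-uniform metrics with a common dimension $d$ and a common polylogarithmic degree $\Omega(\log^2 n)$. We measure the overlap of two balls as a fraction of the volume of the smaller one.

When $K-1$ is prime and $d\ge2$, the threshold for the overlap is exactly $1/(K-1)^2$. At that overlap, we construct two instances that generate the same distribution over graphs, although their distances differ by a constant fraction of the diameter. Below it, for every $K\ge2$ and every $d$, a polynomial-time algorithm achieves constant distortion and polylogarithmic additive error. For $d\ge2$, the threshold is $(1+o(1))/K^2$ as $K$ grows. Its exact value depends on finite geometry: it is strictly larger than $1/(K-1)^2$ whenever $K\ge3$ and no affine plane of order $K-1$ exists.

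## 1. Introduction

People form ties for several reasons at once, and these reasons are correlated. Colleagues often live in the same town, and neighbors often share hobbies. An algorithm that sees only the resulting network, and wants to recover each kind of similarity separately, must therefore cope with social circles that overlap.

Abraham et al. [2] proved that such a recovery is possible when the overlap is very small. In their model, each social *category* is a latent metric. Their *Local Category-Disjointness* condition allows two balls of polylogarithmic radius, taken from different categories, to share only $O(\log n)$ nodes. They note that nearly identical categories appear impossible to separate, and ask how much the condition can be weakened [2, Section 9, item 3]. This leaves a wide range open. For instance, can three categories be separated if any two small balls from different categories share at most 30% of their nodes?

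We show that in the plane they cannot, and that the dividing line is at 25%.

### 1.1. An overview of the model

Each of $K$ categories places the same $n$ nodes in a $d$-dimensional torus, with near-uniform density. It connects two nodes at distance $r$ with probability $\min(1,\lambda r^{-d})$, following Kleinberg [12]. The average degree is then $\Theta(\lambda\log n)$. The algorithm receives the union of the $K$ graphs.

An instance has *overlap at most $\varepsilon$* if any two small balls from different categories share at most $\varepsilon$ times as many nodes as the volume of the smaller ball. On the grid, this is essentially an $\varepsilon$ fraction of that ball's nodes. Let $\varepsilon^*(K,d)$ be the supremum of the overlaps for which the categories can be reconstructed with constant distortion and polylogarithmic additive error, when $\lambda$ is at least a large constant times $\log n$. Section 3 gives the precise definitions.

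### 1.2. Examples, algorithms and results

**Theorem 1.1.** *Let $K\ge2$ and $d\ge1$.*

1. *We have $\varepsilon^*(K,d)\ge 1/(K-1)^2$.*
2. *Equality holds if $K=2$. It also holds if $K-1=p^h$ for a prime $p$ and an integer $h\ge1$ with $2h\le d$.*
3. *If $K\ge3$ and there is no affine plane of order $K-1$, then $\varepsilon^*(K,d)\ge \frac1{K(K-2)}>\frac1{(K-1)^2}$.*
4. *For $d\ge2$, we have $\varepsilon^*(K,d)=(1+o(1))/K^2$ as $K\to\infty$.*

*Every constant overlap below the bounds in parts 1 and 3 can be handled in polynomial time.*

In the plane, the thresholds for $K=2,3,4,6,8$ are thus $1,\frac14,\frac19,\frac1{25},\frac1{49}$. The pattern breaks at $K=7$: there is no plane of order 6 [5], and the threshold is at least $\frac1{35}$.

The main result is the example behind parts 2 and 4 (Section 4). It consists of two instances in which every pair of nodes has the same *multiset* of $K$ distances. The instances therefore remain indistinguishable for every degree, every link function shared by the categories, and any number of independent samples of the network. Yet no estimate fits both, even if its expansion and additive error may be a small constant times the diameter.

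Section 5 gives the matching algorithm. Like the algorithm of [2], it needs degree $\Omega(\log^2 n)$. Section 6 shows that this requirement is optimal up to a factor $\log\log n$.

### 1.3. Discussion of the model

1. The analysis in [2] takes $\lambda=\Omega(K^3\log n)$. For fixed $d$, it thus permits an overlap fraction of $O(K^{-3})$ at radius $\lambda^{1/d}$, and a vanishing fraction at much larger radii. Our condition is weaker: it permits a fixed fraction, and it concerns only radii $\Theta(\lambda^{1/d})$.
2. We assume that all categories have the same $d$ and the same known $\lambda$. In [2], equal parameters are a convenience. For an exact threshold, they are part of the problem.
3. The algorithm of [2] runs in near-linear time, and ours does not. Its exponent and its distortion depend on the model constants and on the distance to the threshold.

## 2. Related work

### 2.1. Latent Space Reconstruction

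To our knowledge, [2] has the best previous guarantee for an unlabeled union of small-world graphs. We borrow three ideas from it: pruning by common neighbors, counting edges between balls, and the observation that a large clique must be localized in one category [2, Lemma 4.4].

A single latent metric is reconstructed, in various models, in [10, 14, 15]. In particular, Huang, Jiradilok and Mossel [10] search a small sample exhaustively for dense sets and then clean these sets by thresholding edge counts. Our first stage has the same outline, but needs a different test, because a dense set can be a mixture of several categories. Kaiser et al. [11] give a machine-learning method for splitting an aggregated network into layers, using partial information about the layers.

### 2.2. Nets and Derivation

A *net* with $K$ parallel classes is a discrete analogue of our model, with lines in the role of balls. Bruck's uniqueness theorem [4] says, in an equivalent form, that the collinearity graph determines the lines if each line has more than $(K-1)^2$ points. Ostrom [13] studied the critical case, in which *derivation* can produce a second set of lines.

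Our example uses the algebraic form of derivation, which replaces the maps $\zeta\mapsto\alpha\zeta$ by the maps $\zeta\mapsto\alpha\zeta^q$ and goes back to André [3]. Our contribution is to realize this replacement by placements on a grid that preserve every pair's multiset of distances.

### 2.3. Monochromatic Components

Gyárfás [9] and Füredi [8] bounded the size of the largest monochromatic component in an edge-colored complete graph. Their theorems enter our analysis as black boxes, and Füredi's is the source of part 3 of Theorem 1.1.

## 3. Definitions and Preliminaries

### 3.1. The model

Let $V$ be a set of $n$ nodes. The numbers $K$, $d$ and $C_{\mathrm{UD}}$ are constants. Category $i$ places $V$ in a $d$-dimensional torus so that each unit cube holds between $1$ and $C_{\mathrm{UD}}$ nodes. Its metric $\mathcal D_i$ comes from a fixed $\ell_t$ norm $\|\cdot\|$. A category is a *grid* if its placement is a bijection onto $\mathbb Z_L^d$.

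Let $\lambda\le\operatorname{polylog}(n)$; this is the quantity $C_{\mathrm{sg}}k_{\mathrm{sg}}$ of [2]. Define the *normalized distance* $\mathcal N_i=\mathcal D_i/\lambda^{1/d}$ and the function $f(r)=\min(1,r^{-d})$. Node pairs are adjacent independently, with probability
$$\pi(u,v)=1-\prod_i\bigl(1-f(\mathcal N_i(u,v))\bigr).$$
In particular,
$$\max_i f(\mathcal N_i(u,v))\ \le\ \pi(u,v)\ \le\ \sum_i f(\mathcal N_i(u,v)).\tag{3.1}$$
Each node counts as adjacent to itself. We write $e(X,Y)$ for the number of adjacent ordered pairs in $X\times Y$, and $e(z,Y)$ when $X=\{z\}$.

Let $B_i(x,t)$ be the set of nodes within *normalized* distance $t$ of node $x$ in category $i$. Let $M=\Theta(\lambda)$ be the volume of a ball of radius $\lambda^{1/d}$ in $\mathbb R^d$. If $\lambda\to\infty$ and $A$ is constant, then
$$|B_i(x,t)|\ge(1-o(1))Mt^d\quad(1\le t\le A),\qquad |B_i(x,t)|\le2C_{\mathrm{UD}}Mt^d\quad(t\ge1).\tag{3.2}$$
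For a grid, $|B_i(x,t)|=(1+o(1))Mt^d$ when $1\le t\le A$.

### 3.2. Local overlap of categories

**Definition 3.1.** An instance has *overlap at most $\varepsilon$ up to scale $A$* if
$$|B_i(x,t)\cap B_j(y,A)|\le\varepsilon Mt^d$$
for all categories $i\ne j$, all nodes $x,y$ and all $t\in[1,A]$.

For constants $\varepsilon>0$ and $A$, this follows from Local Category-Disjointness once $\lambda/\log n$ is a sufficiently large constant.

### 3.3. Input and output

The algorithm is given the graph and the parameters $K,d,C_{\mathrm{UD}},\lambda,\varepsilon$. A list of $K$ metrics *estimates* an instance with *expansion* $\delta$ and *additive error* $\Delta$ if, for some ordering $\mathcal D'_1,\dots,\mathcal D'_K$ of the list,
$$\mathcal D_i(u,v)\le\mathcal D'_i(u,v)\le\delta\,\mathcal D_i(u,v)+\Delta\qquad\text{for all }i,u,v.$$

Call $\varepsilon$ *tolerable* if, for every $C_{\mathrm{UD}}$, there are constants $A,C_0$ and an algorithm with the following guarantee. On each instance with $\lambda\ge C_0\log n$ and overlap at most $\varepsilon$ up to scale $A$, it achieves constant expansion and $\operatorname{polylog}(n)$ additive error with high probability. We define $\varepsilon^*(K,d)$ as the supremum of the tolerable values.

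### 3.4. Probability and colorings

"With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$. We use the standard Chernoff and Hoeffding bounds [7].

Call $g\in(0,1]$ *admissible* if, for all large $N$, every $K$-coloring of the edges of the complete graph on $N$ vertices has a monochromatic connected component with at least $gN$ vertices.

**Theorem 3.2** (Gyárfás [9], Füredi [8]; see also [6, Theorem 4.2]). *For $K\ge2$, the value $g=1/(K-1)$ is admissible. If $K\ge3$ and there is no affine plane of order $K-1$, then $g=1/\bigl(K-1-\frac1{K-1}\bigr)$ is admissible.*

## 4. The main result

Distances and radii in this section are not normalized.

**Theorem 4.1.** *Let $q=p^h$ be a prime power, let $d\ge2h$ and $q+1\le K\le q^2$, and let $L$ be a multiple of $p^2$. There are two instances $\mathcal I,\mathcal I'$ on $n=L^d$ nodes, each consisting of $K$ grids, with the following properties.*

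**(a)** *Every pair of nodes has the same multiset of $K$ distances in $\mathcal I$ and in $\mathcal I'$.*

**(b)** *In either instance, let $B,B'$ be balls of different categories, with radii $r\ge1$ and $r'$, where $r+r'<L/(2p)$. Then $|B\cap B'|\le\bigl(q^{-2}+O(1/r)\bigr)|B|$.*

**(c)** *If one list of metrics estimates both instances with expansion $\delta$ and additive error $\Delta$, then $(\delta+1)dp+\Delta\ge L/3$.*

*Consequently, for every $\lambda$, each algorithm fails with probability at least $1/2$ on one of the two instances, unless $\delta+\Delta=\Omega(n^{1/d})$.*

### 4.1. Overview and intuition

Consider $K=3$ and $d=2$. Divide the grid into four classes by the parities of the coordinates. Leave the class $(0,0)$ in place, and translate the other three classes by the three nonzero vectors of $\{0,L/2\}^2$. The result is again a grid. Each of the six ways to assign vectors to classes is a permutation of three objects. The even permutations form $\mathcal I$, and the odd ones form $\mathcal I'$.

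Two nodes of the same class keep their distance in all six grids. Two nodes of different classes receive each nonzero relative shift exactly once in $\mathcal I$, and exactly once in $\mathcal I'$. Hence the instances cannot be told apart. For the same reason, nodes of different classes are never close in two categories of one instance, so the overlap is about $1/4$.

### 4.2. The construction

Let $V=\mathbb Z_L^d$ and $\mathbb F=\mathbb F_{q^2}$, and identify the additive group of $\mathbb F$ with $\mathbb Z_p^{2h}$. Define two group homomorphisms:

- $z:V\to\mathbb F$ reduces the first $2h$ coordinates modulo $p$. We call $z(v)$ the *class* of $v$.
- $\iota:\mathbb F\to V$ is given by $\iota(\zeta)=\frac Lp(\zeta_1,\dots,\zeta_{2h},0,\dots,0)$.

Since $p^2$ divides $L$, we have $z\circ\iota=0$. Moreover, $\|\iota(\zeta)\|\ge L/p$ for $\zeta\ne0$.

For an additive map $\varphi:\mathbb F\to\mathbb F$, let
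$$x_\varphi(v)=v+\iota(\varphi(z(v))).$$
This is a class-preserving automorphism of $V$, with inverse $x_{-\varphi}$. It therefore defines a grid category, with metric $\mathcal D_\varphi(u,v)=\|x_\varphi(u-v)\|$. For any two maps,
$$x_\varphi(w)-x_\psi(w)=\iota\bigl((\varphi-\psi)(z(w))\bigr).\tag{4.1}$$

Let $S=\{\alpha\in\mathbb F:\alpha^{q+1}=1\}$, a multiplicative group of order $q+1$. Fix any $S_0\subseteq\mathbb F\setminus S$ of size $K-q-1$. The two instances use the following maps:
$$\begin{aligned}\mathcal I:&\quad \zeta\mapsto\alpha\zeta\ \ (\alpha\in S),&&\zeta\mapsto\gamma\zeta\ \ (\gamma\in S_0);\\ \mathcal I':&\quad \zeta\mapsto\alpha\zeta^q\ \ (\alpha\in S),&&\zeta\mapsto\gamma\zeta\ \ (\gamma\in S_0).\end{aligned}$$

### 4.3. Analysis of the construction

**Lemma 4.2.** *For each $\zeta\in\mathbb F$, the multiset of the $K$ values $\varphi(\zeta)$ is the same in both instances. If $\zeta\ne0$, these values are distinct.*

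*Proof.* The case $\zeta=0$ is trivial. For $\zeta\ne0$, we have $(\zeta^{q-1})^{q+1}=1$, so $\zeta^{q-1}\in S$ and $S\zeta^q=S\zeta$. In both instances, the values are therefore the $K$ elements of $(S\cup S_0)\zeta$. ∎

*Proof of Theorem 4.1.* (a) The distance $\mathcal D_\varphi(u,v)$ depends on $\varphi$ only through $\varphi(z(u-v))$. Apply Lemma 4.2.

(b) Let $B$ and $B'$ belong to the maps $\varphi$ and $\psi$, and let $u,v\in B\cap B'$. By (4.1),
$$\bigl\|\iota\bigl((\varphi-\psi)(z(u-v))\bigr)\bigr\|\le2r+2r'<L/p.$$
So $\varphi$ and $\psi$ agree on $z(u-v)$, and Lemma 4.2 gives $z(u)=z(v)$. Thus $B\cap B'$ lies in one class. In every category, a class occupies a coset of the lattice $p\mathbb Z^{2h}\times\mathbb Z^{d-2h}$, which has index $q^2$. It therefore contains $|B|/q^2+O(r^{d-1})$ nodes of $B$.

(c) The identity map $\varphi$ occurs in $\mathcal I$. The metric that estimates $\mathcal D_\varphi$ also estimates $\mathcal D_\psi$ for some map $\psi$ of $\mathcal I'$. The difference $\varphi-\psi$ is a nonzero polynomial of degree at most $q$, so it does not vanish on all of $\mathbb F$. It is $\mathbb F_p$-linear, so for some $\zeta$, one coordinate of $(\varphi-\psi)(\zeta)$ equals $\lfloor p/2\rfloor$. Then $\|\iota((\varphi-\psi)(\zeta))\|\ge L/3$.

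Choose a node $w$ of class $\zeta$ such that all coordinates of $x_\psi(w)$ lie in $[0,p)$. Then $\mathcal D_\psi(w,0)\le dp$, while $\mathcal D_\varphi(w,0)\ge L/3-dp$ by (4.1). The common estimate for this pair is at least $L/3-dp$ and at most $\delta dp+\Delta$.

Finally, $\pi(u,v)$ is a symmetric function of the $K$ distances. By (a), an algorithm's output has the same distribution on both instances. By (c), no output is correct for both unless $\delta+\Delta=\Omega(L)$. ∎

*Remark.* The disagreement is not confined to a few pairs. The kernel of $\varphi-\psi$ contains at most $q$ of the $q^2$ classes. So for $1\ll r\ll L$, at least a $1-1/q-o(1)$ fraction of every radius-$r$ ball of $\mathcal D_\psi$ is at $\mathcal D_\varphi$-distance $\Omega(L)$ from its center.

### 4.4. Two categories

For $K=2$, we only need to confirm that some restriction is necessary, since any two grids have overlap at most $1+o(1)$.

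**Lemma 4.3.** *Let $d\ge1$, and let $L\ge8$ be a multiple of 4. There are two instances with two grids each that satisfy Theorem 4.1(a), and for which every common estimate has $\delta+\Delta\ge L/2-1$.*

*Proof.* Let $e_1$ be the first unit vector. Let $\sigma$ exchange $0$ and $\frac L2e_1$, and let $\tau$ exchange $\frac L4e_1$ and $\frac{3L}4e_1$. Use the placements $\{\mathrm{id},\sigma\tau\}$ in one instance and $\{\sigma,\tau\}$ in the other.

A pair that is fixed pointwise by $\sigma$ or by $\tau$ has the same two distances in both instances. The remaining four pairs are at distance $L/4$ in all four placements. Finally, each of $\sigma$ and $\tau$ stretches some pair from distance $1$ to distance $L/2-1$, and the metric that estimates $\mathrm{id}$ must also estimate one of them. ∎

## 5. A matching algorithm

**Theorem 5.1.** *Let $K\ge2$ and $d\ge1$, let $g$ be admissible, and let $0<\varepsilon<g/(K-1)$. For every $C_{\mathrm{UD}}$, there are constants $A,C_0$ and a polynomial-time algorithm with the following guarantee. If $\lambda\ge C_0\log n$ and the overlap is at most $\varepsilon$ up to scale $A$, then w.h.p. it estimates the instance with constant expansion and additive error $O(\lambda^{1/d})$.*

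All distances in this section are normalized.

### 5.1. Overview and intuition

Suppose that a set $W$ looks like a ball in the observed graph, and that $Q$ looks like its central part. Then most pairs in $W$ are close in some category. If we color each pair by that category, a monochromatic component gives a $g$ fraction $Y$ of $W$ inside a ball of one category $i$.

A typical node of $Q$ sends a $g$ fraction of a full ball's worth of edges into $Y$. A node far from $Y$ in category $i$ has to use the other $K-1$ categories, each of which supplies at most an $\varepsilon$ fraction. Since $(K-1)\varepsilon<g$, almost all of $Q$ must be near $Y$ in category $i$.

At a single distance scale, this comparison would lose constant factors. We therefore count edges over many scales, so that these losses become lower-order terms.

The *Seed stage* implements this idea, with the following outcome.

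**Lemma 5.2.** *For each constant $b\ge1$ there is a constant $a(b)\ge b$ such that, if $A$ and $C_0$ are large enough, one can compute in polynomial time a family $\mathcal F(b)$ of node sets for which w.h.p.:*

**(i)** *every ball $B_i(x,b)$ is contained in a member of $\mathcal F(b)$;*

**(ii)** *every member of $\mathcal F(b)$ is contained in a ball $B_i(v,a(b))$, for some $i$ and $v$.*

A member may lie in small balls of two categories at once, so we cannot simply merge intersecting members. The *Gluing stage* resolves this by comparing the families for three values of $b$.

### 5.2. Seed stage: sets that look like balls

Choose $\xi\in(0,1)$ and $\theta>0$ so that $\bar\varepsilon=(1+\xi)^2\varepsilon$ satisfies
$$(K-1)\bar\varepsilon\le g-4\theta.$$
Put $C=8C_{\mathrm{UD}}$ and $c=8d(2K)^{1/d}$. We fix the remaining constants in the following order, each depending on those before it:

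1. a large integer $N$, and $\gamma=1/N^2$;
2. a large integer $s\ge b+1$;
3. a large integer $R\ge s$, and $a_0=(Nc+1)R$;
4. a small $\eta\in(0,1/4]$;
5. a large $C_1$, and $m=C_1\log n$.

We will prove Lemma 5.2 with $a(b)=a_0+s$, assuming $A\ge a(b)$.

**Landmarks.** Let $U$ contain each node independently with probability $(1+\xi)m/M$, which is at most 1 for large $C_0$. Write $U_i(x,t)=U\cap B_i(x,t)$. There are only polynomially many distinct balls and pairs of balls. So (3.2) and Chernoff bounds show that w.h.p., for all $x,y$ and $i\ne j$,
$$|U_i(x,t)|\ge mt^d\quad(1\le t\le A),\qquad|U_i(x,t)|\le Cmt^d\quad(t\ge1),\tag{5.1}$$
$$|U_j(x,t)\cap B_i(y,A)|\le\bar\varepsilon mt^d\quad(1\le t\le A).\tag{5.2}$$
We fix such a set $U$. It is independent of the edges.

**Definition 5.3.** A set $Z\subseteq U$ is *$r$-dense* if $mr^d\le|Z|\le Cmr^d$ and
$$e(X,Y)\ge(2r)^{-d}|X||Y|-\eta m^2\qquad\text{for all }X,Y\subseteq Z.$$
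A *seed* $(Q,W,\nu)$ consists of an $s$-dense set $Q$, an $R$-dense set $W$ and weights $\nu:W\to\{k^{-d}:k=1,\dots,R+s\}$ such that
$$\nu(W)\ge(1-\theta)\,md\ln R,\tag{5.3}$$
$$e(X,Y)\ge|X|\,\nu(Y)-\eta m^2\qquad\text{for all }X\subseteq Q,\ Y\subseteq W.\tag{5.4}$$
Here $\nu(Y)=\sum_{w\in Y}\nu(w)$. The *core* of the seed is
$$\{z\in V: e(z,Q)\ge(1-\theta)\,md\ln s\}.$$

> **Algorithm 1: the Seed stage.**
>
> 1. Sample the landmarks $U$, and set $\kappa=(R+1)^{-d}/2$.
> 2. For each node $x$, let $\Gamma(x)$ consist of all $w\in U$ such that $w=x$, or $w$ and $x$ have at least $\kappa m$ common neighbors in $U\setminus\{x,w\}$.
> 3. For each node $x$, find all seeds with $Q,W\subseteq\Gamma(x)$ by exhaustive search.
> 4. Output the family $\mathcal F(b)$ of their cores.

### 5.3. Analysis of the Seed stage

**Lemma 5.4.** *Let $z$ be a node, $i$ a category and $1\le t\le A$.*

**(a)** *We have $\mathbb E\,e(z,U_i(z,t))\ge md\ln t$.*

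**(b)** *If $Y\subseteq U_i(v,A)$ for some node $v$, and $\mathcal N_i(z,w)\ge t$ for all $w\in Y$, then*
$$\mathbb E\,e(z,Y)\le(g-4\theta)\,md\ln t+K|Y|t^{-d}.$$

*Proof.* For every set $Y$ and category $j$,
$$\sum_{w\in Y}f(\mathcal N_j(z,w))=d\int_1^\infty|Y\cap B_j(z,r)|\,r^{-d-1}\,\mathrm dr.$$
Part (a) follows from (3.1) and (5.1) by integrating over $[1,t]$.

For (b), category $i$ contributes at most $|Y|t^{-d}$. For $j\ne i$, the range $[1,t]$ contributes at most $\bar\varepsilon md\ln t$ by (5.2), and the remaining range at most $|Y|t^{-d}$. Sum over the categories using (3.1). ∎

We condition on two events.

**(E1)** For all $X,Y\subseteq U$ of size at most $CmR^d$, we have $|e(X,Y)-\mathbb E\,e(X,Y)|\le\eta m^2$.

**(E2)** We have $|e(z,Y)-\mathbb E\,e(z,Y)|\le m$ for every node $z$ and every set $Y$ of the form
$$U_i(x,s)\qquad\text{or}\qquad U_i(v_0,a_0)\cap\bigcup_jB_j(v,cs).$$

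Both hold w.h.p. when $C_1$ is large. For (E1), Hoeffding's bound gives failure probability $e^{-\Omega(m^2)}$ for each of $e^{O(m\log n)}$ pairs of sets. For (E2), there are polynomially many cases, and each fails with probability $e^{-\Omega(m)}$ because $|Y|=O(m)$. None of the implied constants depends on $C_1$. The rest of this subsection is deterministic given these events, so it applies to seeds chosen after the graph is seen.

**Lemma 5.5.** *For each node $x$ and category $i$, there is a seed with $Q=U_i(x,s)$ and $W=U_i(x,R)$. Its core contains $B_i(x,b)$.*

*Proof.* Pairs in $U_i(x,r)$ have $\pi\ge(2r)^{-d}$. So $Q$ is $s$-dense and $W$ is $R$-dense, by (5.1) and (E1).

Set $\nu(w)=(\lceil\mathcal N_i(x,w)\rceil+s)^{-d}$. Then $\pi(u,w)\ge\nu(w)$ for $u\in Q$, and (E1) gives (5.4). By telescoping,
$$\nu(W)\ge\sum_{k=1}^R|U_i(x,k)|\bigl((k+s)^{-d}-(k+s+1)^{-d}\bigr)\ge md\sum_{k=1}^R\frac{k^d}{(k+s+1)^{d+1}}.$$
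The last sum is $\ln R-O(1)$, with a constant depending only on $s$ and $d$. Thus (5.3) holds for large $R$.

If $z\in B_i(x,b)$, then $Q\supseteq U_i(z,s-b)$. By Lemma 5.4(a) and (E2), we get $e(z,Q)\ge md\ln(s-b)-m$. This is at least $(1-\theta)md\ln s$ for large $s$. ∎

We now turn to arbitrary seeds. Call a pair *$r$-close* if its distance is at most $r$ in some category.

**Lemma 5.6.** *Let $r\in\{s,R\}$. In an $r$-dense set $Z$, all but at most $\gamma m^2$ ordered pairs are $cr$-close.*

*Proof.* Let $\rho=2r(2K)^{1/d}$, and partition each torus into congruent cubes with side in $[\rho,2\rho]$. Two cubes *touch* if their closures meet, so each cube touches at most $3^d$ cubes, including itself. Nodes at distance less than $\rho$ lie in touching cubes. Nodes in touching cubes are within distance $4d\rho=cr$.

For a small constant $\beta>0$, call a cube *heavy* if it contains at least $\beta m$ nodes of $Z$. The *type* of a node records, for each category, the heavy cube that contains it, if any. There are at most $T=(1+CR^d/\beta)^K$ types.

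Let $P$ be the set of ordered pairs of $Z$ that lie in touching heavy cubes in no category. It suffices to show $|P|\le\gamma m^2$.

If a pair in $P$ is at distance less than $\rho$ in some category, then one endpoint lies in a non-heavy cube that touches the cube of the other. There are at most $2K3^d\beta m|Z|$ such pairs. All other pairs in $P$ have $\pi\le K\rho^{-d}=\frac12(2r)^{-d}$.

The set $P$ is a disjoint union of at most $T^2$ products of two type classes. Apply denseness and (E1) to each product, and compare the resulting bounds on the number of adjacent pairs in $P$:
$$(2r)^{-d}|P|-T^2\eta m^2\ \le\ \tfrac12(2r)^{-d}|P|+2K3^d\beta CR^dm^2+T^2\eta m^2.$$
Hence $|P|\le4(2R)^d(K3^d\beta CR^d+T^2\eta)\,m^2$. Choose $\beta$, and then $\eta$, small enough. ∎

**Lemma 5.7.** *For each seed $(Q,W,\nu)$, there are a category $i$ and a node $v_0$ such that*
$$\nu\bigl(W\cap B_i(v_0,NcR)\bigr)\ge(g-3\theta)\,md\ln R.$$

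*Proof.* By (5.3), it suffices to find a ball of this radius that carries a $g-2\theta$ fraction of $\nu(W)$. Suppose that there is none. Draw $w_1,\dots,w_N$ independently from the distribution $\nu/\nu(W)$.

For large $R$, we have $\nu(W)\ge m$, so each node has probability at most $1/m$. By Lemma 5.6, the probability that some two samples fail to be $cR$-close is at most $\binom N2\gamma<\frac12$.

Fix $k$ and $i$, and condition on $w_k$. The expected number of other samples in $B_i(w_k,NcR)$ is at most $(g-2\theta)N$. For $N\ge1/\theta$, Hoeffding's bound shows that this number reaches $gN-1$ with probability at most $e^{-2\theta^2N}$. For large $N$, we have $KNe^{-2\theta^2N}<\frac12$.

So there is an outcome in which all pairs of samples are $cR$-close, and each ball $B_i(w_k,NcR)$ contains fewer than $gN$ samples. Color each pair of indices by a category in which the two samples are within distance $cR$. As $g$ is admissible, some color $i$ has a component with at least $gN$ indices. All of its samples are within category-$i$ distance $NcR$ of any one of them, a contradiction. ∎

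**Lemma 5.8.** *The core of every seed is contained in a ball $B_i(v_0,a_0+s)$.*

*Proof.* Take $i$ and $v_0$ from Lemma 5.7, and let
$$Y=W\cap B_i(v_0,NcR),\qquad X=Q\setminus B_i(v_0,a_0).$$
These sets are at distance at least $R$ in category $i$. By (5.4), (E1) and Lemma 5.4(b) with $t=R$,
$$|X|(g-3\theta)\,md\ln R-\eta m^2\ \le\ e(X,Y)\ \le\ |X|\bigl((g-4\theta)\,md\ln R+KCm\bigr)+\eta m^2.$$
We may assume $\theta d\ln R\ge KC+1$. It follows that $|X|\le2\eta m$.

Next, by Lemma 5.6 and $|Q|\ge m$, some $v\in Q$ is $cs$-close to all but at most $\gamma m$ nodes of $Q$. Therefore, the set
$$Y'=U_i(v_0,a_0)\cap\bigcup_jB_j(v,cs)$$
contains all but at most $(2\eta+\gamma)m\le m$ nodes of $Q$. By (5.1), $|Y'|\le KCm(cs)^d$.

Let $z$ be any node outside $B_i(v_0,a_0+s)$. By (E2) and Lemma 5.4(b) with $t=s$,
$$e(z,Q)\le m+e(z,Y')\le(g-4\theta)\,md\ln s+(K^2Cc^d+2)\,m.$$
Since $g\le1$, this is less than $(1-\theta)md\ln s$ once $3\theta d\ln s>K^2Cc^d+2$. This condition on $s$ does not involve $R$. So $z$ is not in the core. ∎

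### 5.4. Efficient implementation of the Seed stage

**Lemma 5.9.** *W.h.p., each set $\Gamma(x)$ has size $O(m)$ and contains $U_i(x,R)$ for every $i$.*

*Proof.* For $w\in U\setminus\{x\}$, the number of common neighbors in step 2 is a sum of independent indicators. Let $\mu_w$ be its mean. By Chernoff bounds, w.h.p. $\Gamma(x)$ includes all $w$ with $\mu_w\ge\frac32\kappa m$ and excludes all $w$ with $\mu_w<\frac12\kappa m$.

If $w\in U_i(x,R)$, the nodes of $U_i(x,1)$ alone give $\mu_w\ge(m-2)(R+1)^{-d}\ge\frac32\kappa m$. This proves the containment.

For the size bound, (3.1) gives
$$\mu_w\le\sum_{i,j}\sum_{y\in U}f(\mathcal N_i(x,y))\,f(\mathcal N_j(y,w)).$$
Integrating (5.1) as in Lemma 5.4 shows that, for every node $u$, category $i$ and $\rho\ge1$,
$$\sum_{y\in U}f(\mathcal N_i(u,y))^2\le2Cm,\qquad\sum_{y\in U\setminus B_i(u,\rho)}f(\mathcal N_i(u,y))^2\le2Cm\rho^{-d}.$$
By Cauchy–Schwarz, the terms in which either distance exceeds $\rho$ contribute at most $4K^2Cm\rho^{-d/2}$ to the bound on $\mu_w$. Choose a constant $\rho$ for which this is at most $\kappa m/4$.

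Each $w\in\Gamma(x)\setminus\{x\}$ then has at least $\kappa m/4$ triples $(i,j,y)$ with $y\in U_i(x,\rho)$ and $w\in U_j(y,\rho)$. By (5.1), there are at most $(KCm\rho^d)^2$ such quadruples $(i,j,y,w)$ in total. Hence $|\Gamma(x)|=O(m)$. ∎

*Proof of Lemma 5.2.* Property (i) follows from Lemmas 5.5 and 5.9, and property (ii) is Lemma 5.8. The algorithm aborts if the size bound of Lemma 5.9 fails. Otherwise, each node has $2^{O(m)}$ candidate triples $(Q,W,\nu)$, and each candidate can be checked in time $2^{O(m)}$. This is polynomial because $m=O(\log n)$. ∎

### 5.5. Gluing stage: sorting sets into categories

Let $a_1=a(1)$, $a_2=a(2a_1)$ and $a_3=a(2a_2)$. Take $A\ge a_3$ and $C_0$ large enough for all three applications of Lemma 5.2.

> **Algorithm 2: the Gluing stage.**
>
> 1. Compute $\mathcal F_1=\mathcal F(1)$, $\mathcal F_2=\mathcal F(2a_1)$ and $\mathcal F_3=\mathcal F(2a_2)$.
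> 2. For each node $x$, choose $K$ members of $\mathcal F_2$ such that each member of $\mathcal F_1$ containing $x$ is a subset of one of them. Create an *item* $(x,H)$ for each chosen set $H$.
> 3. Link two items $(x,H)$ and $(y,H')$ if $H\cup H'$ is contained in a member of $\mathcal F_3$.
> 4. For each connected component of items, form the graph on $V$ that joins $x$ to all of $H$, for each item $(x,H)$ in the component. Output its hop metric, multiplied by $2a_2\lambda^{1/d}$.

*Proof of Theorem 5.1.* The running time is polynomial because $K$ is constant. Since $\varepsilon<1$, Definition 3.1 and (3.2) imply:

$(\ast)$ No ball $B_i(x,1)$ is contained in a ball of radius at most $A$ of a category $j\ne i$.

*Step 2 finds one set per category.* Each member of $\mathcal F_1$ containing $x$ lies in $B_i(x,2a_1)$ for some $i$. Each of these $K$ balls lies in a member of $\mathcal F_2$, so a valid choice exists.

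Consider any valid choice. The ball $B_i(x,1)$ lies in a member of $\mathcal F_1$, and hence in a chosen set. That set lies in a ball of radius $a_2$, whose category must be $i$ by $(\ast)$. So different categories require different sets. We can thus name the chosen sets $H_1(x),\dots,H_K(x)$, where $H_i(x)$ contains $B_i(x,1)$ and has category-$i$ diameter at most $2a_2$.

*Step 3 groups the sets correctly.* If $H_i(x)\cup H_j(y)$ lies in a member of $\mathcal F_3$, then $i=j$ by $(\ast)$. Conversely, suppose that $\mathcal N_i(x,y)\le1$. Then $H_i(x)$ and $H_i(y)$ both contain $y$, so both lie in $B_i(y,2a_2)$, and their items are linked.

For large $n$, every point of the torus is within distance $1/4$ of a node. Cutting a geodesic into pieces of length at most $1/2$ shows that any nodes $u,v$ are joined by at most $2\mathcal N_i(u,v)+1$ steps of category-$i$ length at most 1. Thus there are exactly $K$ components, one for each category.

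*Step 4 has constant distortion.* The graph for category $i$ contains all pairs with $\mathcal N_i\le1$ and no pair with $\mathcal N_i>2a_2$. Its scaled hop metric $\mathcal D'_i$ therefore satisfies
$$\mathcal D_i\le\mathcal D'_i\le4a_2\,\mathcal D_i+2a_2\lambda^{1/d}.\qquad∎$$

*Proof of Theorem 1.1.* Parts 1 and 3 follow from Theorems 5.1 and 3.2.

When $\lambda\to\infty$, the instances of Theorem 4.1 have overlap at most $q^{-2}+o(1)$ up to any constant scale. So no $\varepsilon>q^{-2}$ is tolerable when that theorem applies. Taking $q=K-1$ gives part 2 for $K\ge3$, and Lemma 4.3 gives it for $K=2$.

For part 4, let $p$ be the largest prime that is at most $K-1$. By Bertrand's postulate, $p+1\le K\le2p\le p^2$, so $\varepsilon^*(K,d)\le p^{-2}$. By the prime number theorem, $p=(1-o(1))K$. ∎

## 6. Smaller target degree

Both Theorem 5.1 and the main theorem of [2] assume $\lambda=\Omega(\log n)$. This assumption cannot be relaxed by much, even for independent categories. The proof follows the standard approach to lower bounds for exact recovery (see, e.g., [1]), which sets up many independent local tests. Distances in this section are not normalized.

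**Theorem 6.1.** *For each $d$, there is a constant $c_0>0$ such that the following holds for every constant $K$, for $n=L^d$, and for $1\le\lambda\le c_0\log_2n$. There is a random instance consisting of $K$ grids, satisfying Local Category-Disjointness w.h.p., on which any algorithm achieves $\delta+\Delta\le n^{c_0/\lambda}$ with probability $o(1)$.*

In particular, constant expansion with polylogarithmic additive error is impossible when $1\le\lambda=o(\log n/\log\log n)$. The upper end of this range corresponds to degree $o(\log^2n/\log\log n)$.

*Proof.* First let $K=1$. Put $\ell=\lfloor n^{c_0/\lambda}\rfloor\ge2$, where $c_0\le1/(2d)$, and $k=\lfloor n^{1/4}\rfloor$. Choose grid points $u_1,\dots,u_k$ at mutual distances $\Omega((n/k)^{1/d})$, and let $v_t=u_t+\ell e_1$. For each *site* $t$, exchange the nodes at $u_t$ and $v_t$ independently with probability $1/2$.

The nodes originally at $u_t$ and $u_t-e_1$ end up at distance $1$ or $\ell+1$. So an estimate with $\delta+\Delta<\ell+1$ reveals all $k$ choices.

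The expected number of edges between different sites is $O(k^3\lambda/n)=o(1)$, so we may ignore these edges. The sites then pose independent binary tests.

Fix a site $t$. For a node $w$ outside all sites, let $\pi_w$ and $\pi'_w$ be its edge probabilities to the locations $u_t$ and $v_t$. Coupling the edges one at a time shows that the test for site $t$ errs with probability at least
$$\tfrac12\prod_w\bigl(1-|\pi_w-\pi'_w|\bigr)^2.$$

There are $O(\lambda)$ nodes with $\max(\pi_w,\pi'_w)>\frac12$. Each is within distance $\ell+(2\lambda)^{1/d}\le2\ell\lambda^{1/d}$ of both locations. For these nodes,
$$1-|\pi_w-\pi'_w|\ge\min(\pi_w,\pi'_w)\ge(2\ell)^{-d}.$$

For all other nodes, $1-|\pi_w-\pi'_w|\ge e^{-2|\pi_w-\pi'_w|}$. Those within distance $2\ell$ of $u_t$ contribute $O(\lambda\ln\ell)$ to $\sum_w|\pi_w-\pi'_w|$. A node at distance $r>2\ell$ contributes $O(\lambda\ell r^{-d-1})$, and these terms sum to $O(\lambda)$.

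Each test therefore errs with probability at least $\frac12\ell^{-O(\lambda)}$, which is at least $\frac12n^{-1/8}$ for small $c_0$. All $k$ tests succeed with probability at most $(1-\frac12n^{-1/8})^k=o(1)$.

For $K>1$, add $K-1$ independent, uniformly permuted grids. Independently permuted categories satisfy Local Category-Disjointness w.h.p. [2, Lemma 7.1]. This applies here because the condition is unaffected by a common relabeling of the nodes. Given the single-category graph, we can generate the extra categories ourselves, run an algorithm for $K$ categories, and return one of its metrics at random. This loses only a factor $K$ in the success probability. ∎

## 7. Conclusions

Local Category-Disjointness can be relaxed to any constant overlap below $1/(K-1)^2$. When $K-1$ is prime and $d\ge2$, it cannot be relaxed beyond that value, and polynomial-time algorithms reach the same threshold as unrestricted ones. Several questions remain.

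1. Our example needs $\mathbb Z_p^{2h}$ to embed in the torus. Is the threshold larger when $K-1=p^h$ and $d<2h$? The first open case is three categories on a ring.
2. What is the threshold when no affine plane exists? For seven categories and $d\ge2$, our bounds are $1/35$ and $1/25$.
3. Can the threshold be approached in near-linear time?
4. When the node density varies, one could compare the overlap with the number of nodes in a ball instead of its volume. The example still applies, but our analysis of the algorithm loses a factor depending on $C_{\mathrm{UD}}$. Is this loss necessary?
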